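# Nearest-pattern retrieval by threshold control in a randomly diluted neural network with low activity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Hebbian network of $N$ binary neurons with pattern activity $a<1/2$ and parallel updating at zero temperature. It is diluted asymmetrically to $K$ connections per neuron, where $K\to\infty$ and $K/N\to0$. We ask how large the basins of attraction can be made by varying the uniform threshold in time. For loads $\alpha\le\alpha^*=0.4049\ldots$ we construct a threshold rule that observes only the total activity and leads to the retrieval state of the stored pattern nearest to the cue. This holds with probability tending to one for any cue that is independent of the dilution and whose nearest pattern leads by a prescribed margin $o(N)$. Such cues include unequal mixtures of many patterns and vanishing fractions of a single pattern. The constant $\alpha^*$ does not depend on $a$. It is sharp in the sense that for $\alpha>\alpha^*$ weak cues decay under every threshold sequence that keeps the activity above a prescribed vanishing level. Both results concern the finite network with its feedback loops, over a number of steps that grows like a small power of $\min(K,N/K)$.

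## 1. Introduction

An ideal associative memory answers a cue with the stored pattern closest to it. Hebbian networks [1] fall short of this in two ways: a weak cue may die out, and a cue that resembles several patterns may end in a spurious mixture [2]. Both problems occur for patterns of low activity, where the storage capacity is large [3–5] but the performance depends strongly on the threshold. It is an old idea to adjust the threshold during recall [6], and numerical work shows that self-adapting thresholds enlarge the basins of attraction [7, 8]. Mixture states at low activity were analyzed in [9], and a stability analysis shows that they largely disappear for graded neurons [10]. The rigorous convergence results of [11, 12] concern noisy copies of a single pattern.

Großkinsky [13] determined which thresholds improve a given state of the diluted network in one step. This led him to a storage capacity that depends on the state. His description assumes one condensed pattern, and it extends beyond the first step only for connectivity of order $\ln N$ [14]. It leaves open what the threshold can achieve over a whole retrieval process from an arbitrary cue.

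We show that the answer is governed by the values of his capacity on the *uncorrelated* states. Their maximum is $\alpha^*=0.4049\ldots$. Up to this load, the threshold alone turns the network into a nearest-pattern decoder, under the conditions stated in section 1.3. The rule first weakens the cue on purpose. It then holds the network at a critical uncorrelated state, where the skewness of the patterns lets the largest overlap outgrow all others. To our knowledge, neither this decoding property nor its sharp range of loads has been obtained before.

Some ingredients have precedents. The linear instability behind $\alpha^*$ is the analogue of the one that gives $2/\pi$ for $\pm1$ neurons [14]. The same maximization occurs in the grouping of normal data [15]. Selection of the largest coordinate by a quadratic term is familiar from the tensor power method [16].

The rest of this section defines the model and states the result. Section 2 analyzes the recursion for the overlaps. Section 3 constructs the rule and proves the theorem, and section 4 discusses its limits. The appendix proves that the finite network follows the recursion.

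### 1.1. The model

There are $N$ neurons $S_i\in\{0,1\}$ and $p$ patterns $\xi^\nu$. The entries $\xi_i^\nu\in\{0,1\}$ are independent with mean $a\in(0,1/2)$. Put $b=\sqrt{a(1-a)}$ and $\eta_i^\nu=(\xi_i^\nu-a)/b$. These variables take the values $\eta_+=(1-a)/b$ and $\eta_-=-a/b$, so $\eta_+-\eta_-=1/b$. With $\eta_i=(\eta_i^\nu)_\nu\in\mathbb R^p$, the couplings and the dynamics are those of [13]:

$$J_{ij}=\frac{c_{ij}}K\,\eta_i\cdot\eta_j\quad(i\ne j),\qquad J_{ii}=0,\qquad S_i(t+1)=\mathbf 1\Big\{\sum_jJ_{ij}S_j(t)>Q(t)\Big\}.$$

The $c_{ij}\in\{0,1\}$ have mean $c=K/N$ and are independent over all ordered pairs. The cue $S(0)$ may depend on the patterns in any way, but patterns and cue together are independent of the $c_{ij}$.

We fix $a$ and the load $\alpha=p/K$, and take any limit in which

$$\varepsilon:=\frac1K+\frac KN\to0 .$$

Note that $N^{-1/2}\le\varepsilon$. We use the scales

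$$w=\varepsilon^{1/100},\qquad \Delta=w^{1/6},\qquad n=\lfloor1/w\rfloor .$$

Constants $C$, and those implied by $O(\cdot)$, never depend on $N$ or $p$. We always take $N$ large. The Euclidean norm is $|\cdot|$, and $\Phi$, $\varphi$ are the standard normal distribution function and density.

### 1.2. Theoretical description

We describe a state by its activity, its vector of overlaps and the signal-to-noise vector:

$$A=\frac1N\sum_iS_i,\qquad M=\frac1N\sum_i\eta_iS_i,\qquad d=\frac{M}{\sqrt{\alpha A}} .$$

Let $a^\mu$ be the empirical activity of pattern $\mu$. The two overlaps of [13] with this pattern are

$$m_\uparrow=A+\frac{bM_\mu}{a},\qquad m_\downarrow=1-A+\frac{bM_\mu+a-a^\mu}{1-a}. \tag{1}$$

They measure the fractions of its active and of its silent neurons that are correct.

Write $Q(t)=\theta(t)\sqrt{\alpha A(t)}$. Let $\eta$ be distributed like $\eta_i$, put $\hat\eta=(1,\eta)$, and define

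$$\mathcal A_\theta(d)=\mathbb E\,\Phi(\eta\cdot d-\theta),\qquad \mathcal M_\theta(d)=\mathbb E\,[\eta\,\Phi(\eta\cdot d-\theta)],\qquad \Psi_\theta=\frac{\mathcal M_\theta}{\sqrt{\alpha\mathcal A_\theta}} .$$

For one condensed pattern this is the recursion of [13]. The following statement is proved in the appendix.

**Proposition 1.** *With probability tending to one,*

$$\Big\|\frac1N\sum_i\hat\eta_i\hat\eta_i^{\mathsf T}-I\Big\|\le\varepsilon^{1/4}, \tag{2}$$

*and the following holds for all threshold sequences simultaneously. If $t<n$ and $A(0),\dots,A(t)\ge w$, then*

$$\big|(A,M)(t+1)-(\mathcal A_{\theta(t)},\mathcal M_{\theta(t)})(d(t))\big|\le w^2 . \tag{3}$$

By (2) we have $|a^\nu-a|\le b\varepsilon^{1/4}$ for all $\nu$. By (2) and the Cauchy–Schwarz inequality, every state has $|M|^2\le2A$, so $|d|^2\le2/\alpha$.

### 1.3. Main result

The state-dependent capacity of [13] is

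$$\alpha_c(m_\uparrow,m_\downarrow)=\frac{(m_\uparrow+m_\downarrow-1)^2}{(c_\uparrow+c_\downarrow)^2\,[am_\uparrow+(1-a)(1-m_\downarrow)]},\qquad c_{\uparrow,\downarrow}=\Phi^{-1}(m_{\uparrow,\downarrow}). \tag{4}$$

At the uncorrelated state $m_\uparrow=1-m_\downarrow=\Phi(-\theta)$, the limit of (4) is $\varphi(\theta)^2/\Phi(-\theta)$. We define

$$\alpha^*=\max_\theta\frac{\varphi(\theta)^2}{\Phi(-\theta)}=0.4049\ldots,\qquad\text{attained at }\theta^*\approx0.612 .$$

For $\alpha\le\alpha^*$, fix a maximizer $(m_\uparrow^*,m_\downarrow^*)$ of $c_\uparrow+c_\downarrow$ subject to $\alpha_c\ge\alpha$. We call it the *retrieval state*. Section 2.3 shows that it exists. It has the best signal-to-noise ratio that any threshold sequence can sustain in the one-pattern recursion, even when started from the pattern itself.

**Theorem.** *Consider the model and the limit of section 1.1.*

*(i) Let $0<\alpha\le\alpha^*$. There is a rule which computes $Q(t)$ from $A(0),\dots,A(t)$ and the parameters $a,\alpha,N,K$ alone, such that the following holds with probability tending to one. If a pattern $\xi^\mu$ is closer to $S(0)$ than every other pattern by at least $\Delta N$ in Hamming distance, then for all $n/2\le t\le n$ the overlaps with $\xi^\mu$ and with the other patterns satisfy*

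$$(m_\uparrow,m_\downarrow)(t)=(m_\uparrow^*,m_\downarrow^*)+O(w^2),\qquad \sum_{\nu\ne\mu}M_\nu(t)^2=O(w^4).$$

*(ii) Let $\alpha>\alpha^*$. There are $\delta>0$ and $q<1$ such that the following holds with probability tending to one. If $|M(0)|\le\delta\sqrt{A(0)}$, then*

$$|M(t)|\le\delta q^t+O(w)$$

*for every $t\le n$ and every threshold sequence with $A(0),\dots,A(t)\ge w$. The thresholds may be chosen with full knowledge of the patterns and the couplings.*

As an example, keep each active neuron of $\xi^1$ independently with probability $f$ and silence all other neurons. Then $A(0)=af+O(\sqrt\varepsilon)$ and $M(0)=bfe_1+O(\sqrt\varepsilon)$ in probability, where $e_1$ is the first unit vector. The margin is $(2b^2f+o(\Delta))N$. For $\alpha\le\alpha^*$, the vanishing fraction $f=\Delta/b^2$ therefore suffices for retrieval. For $\alpha>\alpha^*$, part (ii) applies to every $f$ between $\Delta/b^2$ and the constant $\delta^2$.

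## 2. Dynamical properties of the recursion

### 2.1. Expansion for small overlaps

Two facts make our estimates uniform in $p$. For unit vectors $e$, the variables $e\cdot\hat\eta$ are uniformly sub-Gaussian by Hoeffding's lemma. Also $|\mathbb E[\hat\eta F]|\le\|F\|_2$ by Bessel's inequality.

For fixed $\theta$ and bounded $|d|$, Chebyshev's inequality gives $\mathcal A_\theta\ge1/C$. Differentiating under the expectation then shows that $\Psi_\theta$ has first and second derivatives of bounded operator norm. Moreover,

$$\Psi_\theta(d)\to0\quad\text{as }|\theta|\to\infty,\text{ uniformly for bounded }|d|. \tag{5}$$

For $\theta\to+\infty$ this follows from Hölder's inequality, which gives $|\mathcal M_\theta|\le C\mathcal A_\theta^{3/4}$. For $\theta\to-\infty$ we have $\mathcal A_\theta\to1$ and $|\mathcal M_\theta|\le\|1-\Phi(\eta\cdot d-\theta)\|_2\to0$.

It is convenient to add a fictitious pattern with index $0$ and $d_0=0$. Its component $\Psi_\theta(d)_0$ is also zero. Put

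$$\chi(\theta)=\frac{\varphi(\theta)}{\sqrt{\alpha\Phi(-\theta)}},\qquad \kappa_0=\frac{\eta_++\eta_-}2=\frac{1-2a}{2b}>0 .$$

**Lemma 2.** *Fix $\theta$ and a bound on $|d|$. For distinct $\mu,\nu\in\{0,\dots,p\}$,*

$$\Psi_\theta(d)_\mu-\Psi_\theta(d)_\nu=L_{\mu\nu}\,(d_\mu-d_\nu),$$

*where $L_{\mu\nu}\ge1/C$ and*

$$L_{\mu\nu}=\chi(\theta)\big[1+\kappa_0\theta(d_\mu+d_\nu)+O(|d|^2)\big]. \tag{6}$$

*Furthermore,*

$$\mathcal A_\theta(d)=\Phi(-\theta)+\tfrac12\theta\varphi(\theta)|d|^2+O(|d|^3). \tag{7}$$

*Proof.* In $\mathbb E[(\eta^\mu-\eta^\nu)\Phi(\eta\cdot d-\theta)]$ only the two cases with $\eta^\mu\ne\eta^\nu$ contribute, each with probability $b^2$. Write their difference as an integral of $\varphi$. This gives

$$\mathcal M_\theta(d)_\mu-\mathcal M_\theta(d)_\nu=(d_\mu-d_\nu)\,\mathbb E\,\varphi(X-\theta),\qquad X=Ud_\mu+(2\kappa_0-U)d_\nu+\sum_{l\ne\mu,\nu}\eta^ld_l ,$$

where $U$ is independent of $\eta$ and uniform on $[\eta_-,\eta_+]$. We have $\mathbb EX=\kappa_0(d_\mu+d_\nu)$ and $\mathbb EX^2\le C|d|^2$. Chebyshev's inequality gives the lower bound on $L_{\mu\nu}$. Taylor expansion of $\Phi$ and $\varphi$ at $-\theta$ gives (7) and then (6). ∎

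Since $L_{\mu\nu}>0$, no threshold changes the order of the overlaps in the recursion. Only the pattern with the largest initial overlap can win. Up to the margin, the basins in part (i) are thus the largest that the recursion allows.

### 2.2. Critical storage capacity

Consider a pure state $d=xe_1$ with $x>0$, and put

$$z_1=\theta-\eta_+x,\qquad z_0=\theta-\eta_-x,\qquad v=\Phi(-z_1),\qquad u=\Phi(-z_0).$$

The map $(x,\theta)\mapsto(u,v)$ is a diffeomorphism onto $\{0<u<v<1\}$. The next state has $(m_\uparrow,m_\downarrow)=(v,1-u)$. In this subsection and the next we write

$$A=av+(1-a)u,\qquad D=z_0-z_1=x/b,\qquad H=(v-u)/D,$$

and $z_0=z+h$, $z_1=z-h$, $\varphi_k=\varphi(z_k)$. Then $D=c_\uparrow+c_\downarrow$ and $\alpha_c=H^2/A$. Also $\Psi_\theta(xe_1)=\psi_\theta(x)e_1$, where

$$\psi_\theta(x)=\frac{b(v-u)}{\sqrt{\alpha A}}=x\sqrt{\alpha_c/\alpha}. \tag{8}$$

As $H$ is the mean of $\varphi$ over $[z_1,z_0]$, Jensen's inequality for the logarithm gives

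$$H\ge\varphi(z)e^{-h^2/6}. \tag{9}$$

We also need the Mills ratio

$$R(y)=\frac{\Phi(-y)}{\varphi(y)}=\int_0^\infty e^{-ys-s^2/2}\,ds .$$

The integral shows that $-R'(y)=1-yR(y)$ is positive and convex, has negative derivative, and tends to $0$ at $+\infty$. The maximizer $\theta^*$ solves $-R'(\theta^*)=1/2$. Hence $\alpha^*=2\theta^*\varphi(\theta^*)$, and $R(y)\ge1/(2y)$ for $y\ge\theta^*$.

The next lemma will exclude intermediate fixed points at which retrieval could stall.

**Lemma 3.** *At every critical point of $\alpha_c$ in $\{0<u<v<1\}$ we have $\alpha_c>\alpha^*$. For $\alpha\le\alpha^*$, the set $\{\alpha_c>\alpha\}$ in this region is connected.*

*Proof.* We have

$$\partial_v\ln\alpha_c=\frac2{v-u}-\frac2{D\varphi_1}-\frac aA,\qquad \partial_u\ln\alpha_c=-\frac2{v-u}+\frac2{D\varphi_0}-\frac{1-a}A .$$

It follows that

$$(v\partial_v+u\partial_u)\ln\alpha_c=1-\frac2D\int_{z_1}^{z_0}(-R'). \tag{10}$$

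At a critical point the mean of $-R'$ over $[z-h,z+h]$ is therefore $1/2$. Convexity gives $z\ge\theta^*$, and monotonicity gives $h>z-\theta^*$. Adding the two partial derivatives gives

$$\frac1A=\frac1h\Big(\frac1{\varphi_0}-\frac1{\varphi_1}\Big)=\frac{2e^{h^2/2}\sinh(zh)}{h\,\varphi(z)} .$$

Together with (9), this yields

$$\alpha_c\ge 2\varphi(z)\,e^{h^2/6}\,\frac{\sinh(zh)}h>2z\varphi(z)\,e^{(z-\theta^*)^2/6}. \tag{11}$$

The right side is log-concave in $z$. It equals $\alpha^*$ at $z=\theta^*$ and exceeds $0.44$ at $z=3/2$. This settles the case $z\le3/2$.

For $z\ge3/2$ we use the middle expression in (11). It increases with $h$, so we may put $h=z-\theta^*\ge0.88$. Its logarithmic derivative in $z$ is then

$$-z+\frac h3+(z+h)\coth(zh)-\frac1h\ \ge\ \frac{4h}3-\frac1h>0 .$$

So it stays above $0.44$, and the first claim follows.

Now follow a ray $u=\tau v$ with fixed $\tau\in(0,1)$. As $v$ increases from $0$ to $1$, both $z_0$ and $z_1$ decrease. The mean in (10) therefore increases, with positive derivative, from $0$ to $\infty$. Hence $\alpha_c$ first rises and then falls along the ray, and its maximizer depends smoothly on $\tau$.

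Let $\gamma(\tau)$ be the maximum on the ray. A critical point of $\gamma$ gives a critical point of $\alpha_c$, so $\gamma$ has no local minimum with value at most $\alpha^*$. Thus $\{\gamma>\alpha\}$ is an interval. The set $\{\alpha_c>\alpha\}$ consists of one segment on each of the corresponding rays. The curve of maximizers joins these segments. ∎

### 2.3. The optimal threshold

The ratio $(v-u)^2/A$ increases with $v$ and decreases with $u$. Therefore each $\psi_\theta$ is increasing in $x$. By (5), the function

$$\bar\psi(x)=\max_\theta\psi_\theta(x)$$

is well defined, continuous and increasing. In the one-pattern recursion, every threshold sequence satisfies $x(t)\le\bar\psi^{\,t}(x(0))$, where the power denotes iteration. Equality is obtained by maximizing at each step.

**Proposition 4.** *Let $\alpha\le\alpha^*$. There is $x^*>0$ such that $\bar\psi(x)>x$ for $0<x<x^*$ and $\bar\psi(x)<x$ for $x>x^*$. Let $\theta_r$ maximize $\psi_\theta(x^*)$. There are $r^*>0$ and $q^*<1$, independent of $p$, such that*

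$$|\Psi_{\theta_r}(d)-x^*e_1|\le q^*|d-x^*e_1|\qquad\text{whenever }|d-x^*e_1|\le r^* . \tag{12}$$

In particular, the iterates of $\bar\psi$ converge to $x^*$ from every $x>0$. By (8), the states $(v,1-u)$ belonging to such pairs $(x^*,\theta_r)$ are exactly the maximizers in the definition of the retrieval state. We choose $\theta_r$ to correspond to $(m_\uparrow^*,m_\downarrow^*)$.

*Proof.* By (8), the set $\{x:\bar\psi(x)>x\}$ is the image of $\{\alpha_c>\alpha\}$ under the function $bD$. By Lemma 3 it is an open interval. It contains all small $x$, by (6) with $\theta=\theta^*$ and $\chi(\theta^*)\ge1$. It is bounded because $\alpha_c\le1/(aD^2)$. So it equals $(0,x^*)$ for some $x^*$.

A point with $\alpha_c=\alpha$ is not critical, so it is a limit of points with $\alpha_c>\alpha$. Hence $\bar\psi(x)<x$ for $x>x^*$, and $\bar\psi(x^*)=x^*$ by continuity.

The Jacobian of $\Psi_{\theta_r}$ at $x^*e_1$ is diagonal. Since second derivatives are bounded, it suffices to show that its entries lie in $[0,1)$. They do not depend on $p$.

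The first entry is $\psi_{\theta_r}'(x^*)\ge0$. At $(x^*,\theta_r)$ we have $\partial_\theta\alpha_c=0$, so $\partial_x\alpha_c\ne0$ by Lemma 3. This derivative is negative, since $\alpha_c<\alpha$ for $x>x^*$. By (8), $\psi'_{\theta_r}(x^*)<1$.

All other entries equal $\bar\varphi/\sqrt{\alpha A}=\bar\varphi/H$, where $\bar\varphi=a\varphi_1+(1-a)\varphi_0$. Put $\bar z=(\varphi_1-\varphi_0)/(v-u)$. The condition $\partial_\theta\alpha_c=0$ reads $\bar\varphi=2\bar zA$. It implies $\bar z>0$ and $z>0$. Substituting $A=u+a(v-u)$ turns it into

$$\bar\varphi=2\varphi_0\,\big(1-\bar zR(z_0)\big).$$

We show $\bar\varphi<H$ using the formula

$$H=\frac{\varphi(z)}h\int_0^he^{-s^2/2}\cosh(zs)\,ds .$$

If $z\le1$, the integrand is strictly decreasing. Then $H>(\varphi_0+\varphi_1)/2>\bar\varphi$, because $a<1/2$.

If $z>1$, we use $H\le\varphi(z)\sinh(zh)/(zh)$. It gives $\bar z\ge ze^{-h^2/2}\ge z-zh^2/2$. With $R(z_0)\ge1/(2z_0)$ and (9) we get

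$$\frac{\bar\varphi}{\varphi_0}\le1+\frac{z_0-\bar z}{z_0}\le1+h+\frac{h^2}2<e^{zh}\le\frac H{\varphi_0}.\qquad∎$$

## 3. Retrieval with a controlled threshold

Throughout this section we work on the event of Proposition 1. All further arguments are deterministic.

### 3.1. The rule

Let $\alpha\le\alpha^*$. Since $\chi(\theta^*)\ge1$ and $\chi(+\infty)=0$, there are $\theta_1>\theta_c\ge\theta^*$ with

$$\chi(\theta_c)=1,\qquad\chi(\theta_1)=\tfrac12 .$$

The value $\theta_c$ corresponds to the critical threshold $Q_c$ of [13] at an uncorrelated state with $\alpha_c=\alpha$. The rule sets $Q(t)=\theta(t)\sqrt{\alpha A(t)}$, which is the form proposed in [7], and changes $\theta(t)$ in three stages.

- **Damping.** Use a large constant $\theta_0$ for one step. Then use $\theta_1$ for $\ell=\lceil4\log_2(1/\Delta)\rceil$ steps.
- **Selection.** Use $\theta_c$ until one of these steps produces an activity above $\Phi(-\theta_c)+\frac12\theta_c\varphi(\theta_c)\zeta^2$. Here $\zeta<x^*/2$ is a small positive constant.
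- **Amplification.** Put $x_0=\zeta/2$, and choose $\vartheta_j$ so that $x_j:=\bar\psi(x_{j-1})=\psi_{\vartheta_j}(x_{j-1})$. Fix $k$ with $x_k>x^*-r^*/2$. Use $\vartheta_1,\dots,\vartheta_k$ in turn, and $\theta_r$ from then on.

The constants $\theta_0$ and $\zeta$ are chosen below and depend only on $a$ and $\alpha$.

### 3.2. Proof of part (i)

Relabel the patterns so that $\mu=1$. Define the lead of the first pattern by

$$G=\min_{\nu\in\{0,2,\dots,p\}}(d_1-d_\nu).$$

**The cue.** The Hamming distance from a state to $\xi^\nu$ is $N[(1-2a)A+a^\nu-2bM_\nu]$. Since $2b<1$, the hypothesis gives $M_1(0)-M_\nu(0)\ge\Delta-\varepsilon^{1/4}$ for all $\nu\ge2$. Since $|M|^2\le2$, some $\nu\ge2$ has $M_\nu(0)=O(\sqrt\varepsilon)$, so $M_1(0)\ge\Delta/2$. Hence $G(0)\ge\Delta/C$ and $A(0)\ge M_1(0)/\eta_+\ge w$.

The rule uses a fixed finite set of values of $\theta$, and $|d|$ is always bounded. By induction, (3) therefore gives $A(t)\ge1/C$ for $1\le t\le n$, and

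$$d(t+1)=\Psi_{\theta(t)}(d(t))+O(\Delta^{12})\qquad(t<n). \tag{13}$$

**Damping.** By (6) and (13), there is a constant $C_0$ such that a step with $\theta_1$ and $G>0$ satisfies

$$|d'|\le\tfrac12(1+C_0|d|)\,|d|+O(\Delta^{12}),\qquad G'\ge\tfrac12(1-C_0|d|)\,G-O(\Delta^{12}).$$

Here a prime denotes the value after the step. By (5), we can choose $\theta_0$ so that $|d(1)|\le1/(4C_0)$. The lower bound in Lemma 2 gives $G(1)\ge\Delta/C$.

During the next $\ell$ steps we have $|d(t)|\le(3/4)^{t-1}|d(1)|+O(\Delta^{12})$. So $\sum_{t=1}^{\ell}|d(t)|\le C$, and the products of the factors $1\pm C_0|d(t)|$ lie between $1/C$ and $C$. The selection stage therefore begins with

$$|d|\le C\Delta^4,\qquad G\ge\Delta^5/C . \tag{14}$$

**Selection.** Put $\kappa=\kappa_0\theta_c>0$ and

$$x=d_1,\qquad y=x-G\ge0,\qquad r=\Delta^4+\Big(\sum_{\nu\ge2}d_\nu^2\Big)^{1/2},\qquad E=|d|^2+\Delta^7 .$$

Thus $y$ is the largest of $d_0,d_2,\dots,d_p$. The map $\Psi_{\theta_c}$ preserves the order of the coordinates. As long as $G$ is at least its value at the start of the stage, (6), (13) and (14) give

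$$x'=x\,[1+\kappa x+O(E)],\qquad G'=G\,[1+\kappa(x+y)+O(E)],\qquad r'\le r\,[1+\kappa y+O(E)]. \tag{15}$$

The key point is that the first-order terms cancel in the combination

$$V=\frac{rx}G .$$

Indeed $xy\le|d|^2$, so (15) gives $V'\le V(1+CE)$. We also have $r\le V$. By (14), the initial value of $V$ is $V_0\le C\Delta^3$. None of these constants depends on $\zeta$.

We claim that, for small $\zeta$, every step that starts with $x\le2\zeta$ preserves the bound $V\le2V_0$ and does not decrease $G$. Suppose this has held so far. Then $r\le C\Delta^3$ and $x\ge\Delta^5/C$, so

$$E\le x^2+C\Delta^6\le(2\zeta+o(1))\,x .$$

For small $\zeta$, (15) now gives

$$G'\ge G,\qquad x+\tfrac12\kappa x^2\le x'\le1.1\,x .$$

Consequently $1/x$ decreases by at least $\kappa/4$ per step, and there are at most $C\Delta^{-5}$ such steps. Summing over the steps taken,

$$\sum E\le\frac2\kappa\sum(x'-x)+C\Delta\le\frac{6\zeta}\kappa+C\Delta .$$

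Hence $V'\le V_0e^{C\zeta+o(1)}\le2V_0$ for small $\zeta$, which proves the claim.

By (3) and (7), each of these steps produces the activity

$$\Phi(-\theta_c)+\tfrac12\theta_c\varphi(\theta_c)\,x^2\,(1+O(\zeta))+o(1).$$

For small $\zeta$, a step from $x\le\zeta/2$ does not end the stage, and a step from $x\in[3\zeta/2,2\zeta]$ does. Since $x'\le1.1x$, the stage ends after $O(\Delta^{-5})$ steps with

$$d=xe_1+O(\Delta^3),\qquad \zeta/2\le x\le2\zeta .$$

**Amplification.** The maps $\psi_{\vartheta_j}$ are increasing and bounded above by $\bar\psi$. Their composition therefore sends $[\zeta/2,2\zeta]$ into $[x_k,x^*]$. The number $k$ is fixed and the maps $\Psi_{\vartheta_j}$ are Lipschitz on bounded sets. After these $k$ steps we thus have $|d-x^*e_1|\le r^*/2+o(1)$.

By (12) and (13), the distance to $x^*e_1$ becomes $O(w^2)$ within $O(\ln(1/w))$ further steps, and it remains so until time $n$. The total time used is $O(\Delta^{-5})=o(n)$. Equations (3) and (1) now give part (i). ∎

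### 3.3. Proof of part (ii)

Let $\alpha>\alpha^*$. We first find $r_0>0$ and $q_0<1$ such that

$$|\Psi_\theta(d)|\le q_0|d|\qquad\text{for all }\theta\in\mathbb R\text{ and }|d|\le r_0 . \tag{16}$$

Put $X=\eta\cdot d$. Since $|\Phi(X-\theta)-\Phi(-\theta)|\le\varphi(\theta)|X|e^{|\theta X|}$, Bessel's inequality gives

$$|\mathcal M_\theta(d)|\le\varphi(\theta)\,\big\|Xe^{|\theta X|}\big\|_2\le C\varphi(\theta)\,|d|\,e^{C\theta^2|d|^2}.$$

For $|d|\le1/2$ we also have $\mathcal A_\theta(d)\ge\frac34\Phi(-|\theta|-1)\ge e^{-5\theta^2/8}/C$. For small $|d|$ it follows that $|\Psi_\theta(d)|\le C|d|e^{-\theta^2/8}$. This is at most $|d|/2$ outside a fixed bounded interval of $\theta$.

On that interval, $\|Xe^{|\theta X|}\|_2=|d|(1+O(|d|))$ and $\mathcal A_\theta=\Phi(-\theta)(1+O(|d|))$. So there

$$|\Psi_\theta(d)|\le\sqrt{\alpha^*/\alpha}\;|d|\,(1+O(|d|)),$$

and (16) follows.

If the activities up to time $t+1$ are at least $w$, then (3) gives

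$$|d(t+1)|\le\sqrt{1+w}\;|\Psi_{\theta(t)}(d(t))|+w^{3/2}/\sqrt\alpha .$$

Take $\delta=r_0\sqrt\alpha/2$ and $q\in(q_0,1)$. By induction, $|d(t)|\le q^t|d(0)|+O(w^{3/2})\le r_0$. Since $|M|\le\sqrt\alpha\,|d|$, part (ii) follows. ∎

## 4. Conclusion

For $a<1/2$ and $\alpha\le\alpha^*$, one global threshold removes both obstacles named in the introduction. Weak cues are amplified and mixtures are resolved, provided that the cue is independent of the dilution and its nearest pattern leads by $\Delta N$. The couplings remain Hebbian, and the rule knows nothing about the individual patterns. Above $\alpha^*$, weak cues are lost under all controls covered by part (ii), although for small $a$ the storage capacity is far larger.

The results are asymptotic, and we made no attempt to optimize the very small exponents in $w$ and $\Delta$. We have not treated positive temperature, times beyond $n$, or controls in part (ii) that take the activity below $w$. The selection step needs $\kappa_0>0$, so the case $a\ge1/2$ requires a different argument.

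## Appendix. Proof of Proposition 1

We factorize the probability of a trajectory over the rows of the coupling matrix and compare each factor with a Gaussian one. This follows the treatment of asymmetric Langevin dynamics on bounded time intervals in [17, 18], where [18] introduced Lindeberg's method for this purpose. Here the updating is discontinuous and the number of steps grows. We deal with this by following each neuron only until its field first comes close to the threshold. Symbols introduced below are local to the appendix.

**Step 1: typical patterns.** Put $\lambda=w^7$, $\lambda'=w^6$ and $\Lambda=2w^{-8}$. For $i\ne j$ let

$$W_{ij}=\eta_i\cdot\eta_j,\qquad B_{ij}=W_{ij}^2/p-1,\qquad y_{ij}=\Lambda|W_{ij}|/K,$$

and put $B_{ii}=0$. Let $\mathcal G$ be the event that (2) holds and

$$\|B\|\le N\varepsilon^{1/4},\qquad \sum_{i\ne j}c\,y_{ij}^3e^{2y_{ij}^2}\le Nw^6 . \tag{A.1}$$

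We check that $\mathbb P(\mathcal G)\to1$. For $N$ independent isotropic sub-Gaussian vectors in dimension $m\le N$, the empirical second-moment matrix is within $C\sqrt{m/N}$ of $I$ in operator norm, with probability at least $1-2e^{-m}$ [19, Theorem 5.39]. With $m=p+1$ this gives (2).

Each $W_{ij}$ is sub-Gaussian on the scale $\sqrt p$, and $\Lambda/\sqrt K\to0$. So the sum in (A.1) has mean at most $CN\Lambda^3K^{-1/2}\le CNw^{26}$, and Markov's inequality applies.

For distinct $i,j,k$, a fourth-moment calculation gives

$$\mathbb E[B_{ij}B_{jk}\mid\eta_i,\eta_k]=\Big(\frac{|\eta_i|^2}p-1\Big)\Big(\frac{|\eta_k|^2}p-1\Big)+\frac{2W_{ik}^2+(\mathbb E(\eta^1)^4-3)\sum_\nu(\eta_i^\nu\eta_k^\nu)^2}{p^2}.$$

This has second moment $O(p^{-2})$. The products $B_{ij}B_{jk}$ are conditionally independent over $j$, and the $B_{ij}$ have bounded fourth moments. Hence

$$\mathbb E\operatorname{tr}B^4=\sum_{i,k}\mathbb E\Big(\sum_jB_{ij}B_{jk}\Big)^2\le C(N^4p^{-2}+N^3)\le CN^4\varepsilon^2 .$$

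Markov's inequality gives the bound on $\|B\|$.

**Step 2: finitely many thresholds.** Every local field has the form $(k_1\eta_+^2+k_2\eta_+\eta_-+k_3\eta_-^2)/K$ with integers $0\le k_l\le Np$, and is $O(N)$. Let $\mathcal H$ consist of these numbers and the multiples of $1/N$ in $[-N^2,N^2]$. Then $|\mathcal H|\le N^7$.

Truncate each threshold to $[-N^2,N^2]$ and round it down to $\mathcal H$. This does not change the trajectory. On $\mathcal G$, and for $A(t)\ge w$, it changes the prediction in (3) by $o(w^2)$. We may therefore fix $t<n$ and deterministic thresholds $Q_0,\dots,Q_t\in\mathcal H$, and take a union bound at the end.

**Step 3: records.** Condition on the patterns and the cue. For a fixed sequence of states $\sigma=(\sigma(0),\dots,\sigma(t))$ with $\sigma(0)=S(0)$, put

$$f_i(s)=\sum_jJ_{ij}\sigma_j(s)-Q_s .$$

Let $\tau_i$ be the first $s\le t$ with $|f_i(s)|\le\lambda'$, and let $\tau_i=t+1$ if there is none. The *record* $\rho_i$ consists of $\tau_i$ and the signs of $f_i(s)$ for $s<\tau_i$. Let $P_{\sigma,i}$ be its law, which involves only the row $(c_{ij})_j$. The records of the true trajectory are obtained by taking $\sigma=(S(0),\dots,S(t))$.

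For every set $\mathcal S$ of such sequences and all records $\rho_1,\dots,\rho_N$, we claim that

$$\mathbb P\big(\text{the trajectory lies in }\mathcal S\text{ and has records }(\rho_i)\big)\le\max_{\sigma\in\mathcal S}\prod_iP_{\sigma,i}(\rho_i). \tag{A.2}$$

The event that the trajectory equals $\sigma$ and has these records imposes one condition on each row. Its probability is therefore

$$\prod_iP_{\sigma,i}(\rho_i)\ \prod_i\prod_{s<t}\pi_{i,s}\big(\sigma_i(s+1)\big).$$

For $s<\tau_i$, $\pi_{i,s}$ is the point mass at the recorded output. For $s\ge\tau_i$, it is the law of $\mathbf 1\{f_i(s)>0\}$, given the record and given that the earlier outputs of neuron $i$ agree with $\sigma$. If this condition has probability zero, take any fixed law.

In every case $\pi_{i,s}$ is a probability on $\{0,1\}$ that depends on $\sigma$ only through $\sigma(0),\dots,\sigma(s)$. Summing the product of the $\pi_{i,s}$ over $\sigma(t)$, then over $\sigma(t-1)$, and so on, gives $1$. This proves (A.2).

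**Step 4: Gaussian comparison.** Let $g(y)=1/(1+e^{-y})$. For a record $\rho$ with stopping index $\tau$, define

$$F_\rho(f)=\Big[\prod_{s<\tau}g\big(\pm f(s)/\lambda\big)\Big]\cdot6\,g\big(f(\tau)/\lambda'\big)\,g\big(-f(\tau)/\lambda'\big).$$

The signs are the recorded ones, and everything after the bracket is omitted if $\tau=t+1$. Since $6g(y)g(-y)\ge1$ on $[-1,1]$, the indicator of the record is at most $(1+e^{-1/w})^nF_\rho(f_i)$.

We have $|g^{(k)}|\le g$ for $k\le3$, and $F=F_\rho$ contains at most $2n$ factors $g$. For a direction $e\in\{0,1\}^{t+1}$ it follows that

$$|\partial_e^kF|\le\Lambda^kF\quad(k\le3),\qquad F(f+ye)\le e^{\Lambda|y|}F(f).$$

Likewise $|\partial_sF|\le2F/\lambda$ and $|\partial_s\partial_{s'}F|\le4F/\lambda^2$.

The vector $f_i$ equals its mean plus $\sum_{j\ne i}X_j\sigma_j$, where $X_j=(c_{ij}-c)W_{ij}/K$ and $\sigma_j=(\sigma_j(s))_s$. Replace the $X_j$ one at a time by independent centred Gaussians $Z_j$ of the same variance. Let $Y$ be the rest of the vector at the $j$th replacement. Taylor's formula gives

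$$\begin{aligned}\big|\mathbb EF(Y+X_j\sigma_j)-\mathbb EF(Y+Z_j\sigma_j)\big|&\le\mathbb EF(Y)\;\mathbb E\big[|\Lambda X_j|^3e^{\Lambda|X_j|}+|\Lambda Z_j|^3e^{\Lambda|Z_j|}\big]\\&\le C\,c\,y_{ij}^3e^{y_{ij}^2}\;\mathbb EF(Y).\end{aligned}$$

By Jensen's inequality, $\mathbb EF(Y+Z_j\sigma_j)\ge e^{-y_{ij}}\mathbb EF(Y)$. So each replacement costs a factor of at most $1+Cc\,y_{ij}^3e^{2y_{ij}^2}$. By (A.1), all replacements in all rows together cost at most $e^{CNw^6}$ on $\mathcal G$.

Let $M_\sigma(s)$ be the overlap vector of $\sigma(s)$, and put $\Gamma_\sigma(s,s')=\sigma(s)\cdot\sigma(s')/N$. The Gaussian vector obtained for row $i$ has mean $\eta_i\cdot M_\sigma(s)-Q_s+O(\varepsilon)$. Its covariance is

$$\frac{\alpha(1-c)}N\sum_{j\ne i}(1+B_{ij})\,\sigma_j(s)\sigma_j(s').$$

By the bound on $\|B\|$, the absolute difference between this entry and $\alpha\Gamma_\sigma(s,s')$, averaged over $i$, is $O(\varepsilon^{1/4})$. This holds uniformly in $\sigma$.

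Consider parameters $\omega=(\tilde M(0),\dots,\tilde M(t),\Gamma)$. Here $|\tilde M(s)|\le2$, and $\Gamma$ is positive semidefinite with entries in $[0,1]$ and diagonal at least $w$. Choose a deterministic $\varepsilon$-net $\Omega$ within this set, using the Euclidean norm for each $\tilde M(s)$ and the entrywise maximum for $\Gamma$. We can take

$$\ln|\Omega|\le C(np+n^2)\ln(1/\varepsilon)\le Nw^6 .$$

On $\mathcal G$, assign to each $\sigma$ whose activities are all at least $w$ a point $\omega(\sigma)\in\Omega$ within $\varepsilon$ of $(M_\sigma,\Gamma_\sigma)$.

Define $\tilde P_\omega(\eta,\rho)=\mathbb EF_\rho(Z)$, where $Z$ is Gaussian with mean $(\eta\cdot\tilde M(s)-Q_s)_s$ and covariance $\alpha\Gamma$. Interpolate linearly between the two means and between the two covariances. By the derivative bounds, $\ln\mathbb EF$ changes by at most

$$\frac2\lambda\sum_s|\text{difference of means}|+\frac2{\lambda^2}\sum_{s,s'}|\text{difference of covariances}| .$$

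Summed over $i$, this is at most $CN(n\varepsilon/\lambda+n^2\varepsilon^{1/4}/\lambda^2)\le CNw^9$. On $\mathcal G$ we conclude that, for all such $\sigma$ and all records,

$$\prod_iP_{\sigma,i}(\rho_i)\le e^{CNw^6}\prod_i\tilde P_{\omega(\sigma)}(\eta_i,\rho_i). \tag{A.3}$$

**Step 5: concentration.** We have $g(y)+g(-y)=1$ and $\int g(y)g(-y)\,dy=1$. Each coordinate of $Z$ has density at most $C/\sqrt w$. The weights $\tilde P_\omega(\eta,\cdot)$ therefore have three properties:

- the records with $\tau\le t$ have total weight at most $Cn\lambda'/\sqrt w\le Cw^{9/2}$;
- the records with $\tau=t+1$ have total weight $1$;
- those among the latter whose last sign is positive have total weight $\mathbb Eg(Z(t)/\lambda)=\Phi_\omega(\eta)+O(\lambda/\sqrt w)$, where

$$\Phi_\omega(\eta)=\Phi\bigg(\frac{\eta\cdot\tilde M(t)-Q_t}{\sqrt{\alpha\Gamma(t,t)}}\bigg).$$

Put $T_\omega=\mathbb E[\hat\eta\,\Phi_\omega(\eta)]$. If the trajectory is assigned to $\omega$, Bessel's inequality shows that $T_\omega$ differs from the prediction in (3) by $O(\varepsilon/w)$.

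Suppose that (3) fails. Then $|(A,M)(t+1)-T_\omega|\ge w^2/2$. Fix a $1/2$-net of the unit sphere of $\mathbb R^{p+1}$ with at most $5^{p+1}$ points. Some point $e$ of this net satisfies

$$e\cdot(A,M)(t+1)\ge e\cdot T_\omega+w^2/4 .$$

Define

$$U(\eta,\rho)=\begin{cases}(e\cdot\hat\eta)\,\mathbf 1\{\text{the last sign is positive}\}&\text{if }\tau=t+1,\\ |e\cdot\hat\eta|&\text{if }\tau\le t.\end{cases}$$

For the true records, $(e\cdot\hat\eta_i)S_i(t+1)\le U(\eta_i,\rho_i)$. Failure therefore implies

$$\sum_iU(\eta_i,\rho_i)\ge N(e\cdot T_\omega+w^2/4). \tag{A.4}$$

Since $e\cdot\hat\eta$ is sub-Gaussian, the three properties give, for $0\le\beta\le1$,

$$\mathbb E\sum_\rho\tilde P_\omega(\eta,\rho)\exp\big(\beta U(\eta,\rho)\big)\le\exp\big(\beta\,e\cdot T_\omega+C_1\beta^2+Cw^{9/2}\big).$$

Fix $\omega$ and $e$. Apply (A.2) to the set of sequences assigned to $\omega$, use (A.3), and sum over all records that satisfy (A.4). The resulting bound no longer involves the cue. Average it over the independent vectors $\eta_i$ and use the exponential Markov inequality with $\beta=w^2/(8C_1)$. The probability that $\mathcal G$ holds, the trajectory is assigned to $\omega$, and (A.4) occurs is then at most

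$$\exp\Big(N\big[Cw^6+Cw^{9/2}-\beta w^2/4+C_1\beta^2\big]\Big)\le\exp(-Nw^4/C).$$

The number of choices of $t$, the thresholds, $\omega$ and $e$ is at most $nN^{7n}\exp(Nw^6)\,5^{p+1}\le\exp(CNw^6)$. Since $Nw^4\to\infty$, the union bound tends to zero. Together with $\mathbb P(\mathcal G)\to1$, this proves Proposition 1. ∎

## References

[1] Hopfield J J 1982 *Proc. Natl Acad. Sci. USA* **79** 2554

[2] Amit D J, Gutfreund H and Sompolinsky H 1985 *Phys. Rev.* A **32** 1007

[3] Tsodyks M V and Feigel'man M V 1988 *Europhys. Lett.* **6** 101

[4] Tsodyks M V 1988 *Europhys. Lett.* **7** 203

[5] Buhmann J, Divko R and Schulten K 1989 *Phys. Rev.* A **39** 2689

[6] Gardner-Medwin A R 1976 *Proc. R. Soc. Lond.* B **194** 375

[7] Dominguez D R C and Bollé D 1998 Self-control in sparsely coded networks, arXiv:cond-mat/9801273

[8] Kitano K and Aoyagi T 1998 Retrieval dynamics of neural networks for sparsely coded sequential patterns, arXiv:cond-mat/9805135

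[9] Kimoto T and Okada M 1999 Mixed state on a sparsely encoded associative memory model, arXiv:cond-mat/9911187

[10] Roudi Y and Treves A 2003 Disappearance of spurious states in analog associative memories, arXiv:cond-mat/0302029

[11] Komlós J and Paturi R 1988 *Neural Networks* **1** 239

[12] Löwe M and Vermet F 2011 *J. Stat. Phys.* **143** 205

[13] Großkinsky S 1999 Dynamical properties of a randomly diluted neural network with variable activity, arXiv:cond-mat/9903114

[14] Derrida B, Gardner E and Zippelius A 1987 *Europhys. Lett.* **4** 167

[15] Cox D R 1957 *J. Am. Stat. Assoc.* **52** 543

[16] Anandkumar A, Ge R, Hsu D, Kakade S M and Telgarsky M 2014 *J. Mach. Learn. Res.* **15** 2773

[17] Ben Arous G and Guionnet A 1995 *Probab. Theory Relat. Fields* **102** 455

[18] Dembo A, Lubetzky E and Zeitouni O 2019 Universality for Langevin-like spin glass dynamics, arXiv:1911.08001

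[19] Vershynin R 2010 Introduction to the non-asymptotic analysis of random matrices, arXiv:1011.3027
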